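\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{The Minimum File Length of Capacity-Achieving Linear Schemes for Private Function Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private function retrieval (PFR), a user obtains a linear combination of $K$ files from $N$ non-colluding replicated servers and hides its coefficients, which range over $GF(q)$. The capacity is known to equal that of private information retrieval (PIR), which can be reached with files of only $N-1$ segments. We show that the two problems differ exponentially in file length. Throughout, $N,K\ge2$, decoding has zero error, and the download is measured in expectation.

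A linear PFR scheme with $L$ segments per file can achieve capacity if and only if $N^{K-1}$ divides $L$. The only exception is $q=2$ with two servers or two files, where the minimum is $N-1$. For fixed $N$ and $q$, and $L$ a multiple of $N-1$ that is subexponential in $K$, the best linear rate is $1-\frac1N+q^{-(N-1)K+o(K)}$, whereas the capacity is $1-\frac1N+\Theta(N^{-K})$. Nonlinear schemes also need exponentially long files to achieve capacity whenever $N$ is not a power of $q$, and the optimal order is $N^K$ for fixed $q>N$. Finally, for $q\ge3$, capacity-achieving linear schemes need an upload at least quadratic in $K$ at every file length.
\end{abstract}

\begin{IEEEkeywords}
Private function retrieval, private computation, subpacketization, upload cost.
\end{IEEEkeywords}

\section{Introduction}

When a computation is handed to untrusted servers, its description may be as sensitive as the data. A basic question is whether hiding a computation is more expensive than hiding the name of a file.

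Mirmohseni and Maddah-Ali~\cite{MM} and, independently, Sun and Jafar~\cite{SJpc} posed this question for linear functions. In their model, $N$ non-colluding servers store the same $K$ files. A user wants a linear combination of the files, and no single server may learn anything about the coefficients. This private function retrieval (PFR) problem contains private information retrieval (PIR)~\cite{Chor}, whose capacity is~\cite{SJpir}
\begin{equation}\label{eq:C}
C=\Big(1-\frac1N\Big)\big(1-N^{-K}\big)^{-1}.
\end{equation}
A very simple scheme in~\cite{MM} achieves $C$ for two servers and binary coefficients. Its extension to more servers and to $GF(q)$ has a smaller stated rate, $1-\frac1N+\Theta(q^{-(N-1)K})$. Sun and Jafar~\cite{SJpc} proved that the capacity of PFR is always $C$. Their scheme divides each file into $N^M$ segments, where $M$ is the number of candidate functions, here $(q^K-1)/(q-1)$. Later work has treated coded storage~\cite{Obead}, polynomial functions~\cite{RK}, and several simultaneous demands~\cite{Gholami}.

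For PIR, the required file length is well understood. If the download is measured in the worst case, the minimum is $N^{K-1}$, because $L/C$ must be an integer~\cite{SJlen}; see also~\cite{ZX}. If it is measured in expectation, this obstacle disappears. Tian, Sun and Chen~\cite{TSC} showed that $N-1$ segments then suffice, with an upload linear in $K$. The binary scheme of~\cite{MM} can likewise be run on a single segment. It is therefore natural to expect a short capacity-achieving PFR scheme for all parameters.

We show that this expectation fails. For zero-error linear schemes and expected download, we determine every file length at which capacity is achievable. The minimum is $N^{K-1}$ unless $q=2$ and $\min\{N,K\}=2$. The separation does not depend on meeting capacity exactly. For fixed $N$ and $q$ and subexponential file length, a linear scheme exceeds the rate $1-\frac1N$ by at most $q^{-(N-1)K+o(K)}$. Thus the exponent appearing in~\cite{MM}, although worse than that of the capacity, is the right one for short linear schemes. We also prove exponential lower bounds for nonlinear capacity-achieving schemes when $N$ is not a power of $q$, and a quadratic upload bound for linear ones when $q\ge3$.

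The closest works are~\cite{SJpc} and~\cite{TSC}. To our knowledge, they gave the best general bounds on the minimum length for linear PFR, namely $N^M$ from above and $N-1$ from below. Our construction adapts those of~\cite{SJpc,SJlen}. Our bounds for capacity-achieving schemes start, as in~\cite{TSC}, from the equality conditions in the capacity converse. The main contribution is to derive what these conditions force when every linear combination is a possible demand.

Section~\ref{sec:problem} describes the model and Section~\ref{sec:main} states the results. The schemes appear in Section~\ref{sec:schemes}, and the converse proofs in Sections~\ref{sec:exact}--\ref{sec:upload}.

\section{Problem Setting}\label{sec:problem}

Let $N,K\ge2$, let $q$ be a power of a prime $p$, and let $\F$ be any finite field containing $GF(q)$. Every server stores a uniformly random matrix $W\in\F^{K\times L}$. Its rows are the files, each of $L$ segments, and its columns are denoted by $W[1],\dots,W[L]$.

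Let $\V$ and $\X$ be the spaces of row vectors and column vectors of length $K$ over $GF(q)$. We regard $v\in\V$ as a linear form on $\X$, with kernel $v^\perp$. More generally, $\perp$ denotes the annihilator and $\spn{\cdot}$ the span.

The user has a nonzero \emph{demand} $v\in\V$ and wants $vW$. It draws queries $(Q_1,\dots,Q_N)$ from finite sets, independently of $W$. Server $n$ returns an answer $A_n$ that is a function of $Q_n$ and $W$. We impose two requirements.
\begin{enumerate}[(i)]
\item \emph{Correctness:} the demand, queries and answers determine $vW$ with zero error.
\item \emph{Privacy:} for each $n$, the distribution of $Q_n$ does not depend on $v$.
\end{enumerate}
A \emph{tuple for $v$} is a value of $(Q_1,\dots,Q_N)$ that has positive probability under demand $v$. We discard queries of probability zero. By privacy, every query of a server occurs in a tuple for every demand.

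With logarithms to base $|\F|$, the download and the rate are
\[
D=\sum_{n=1}^N H(A_n\mid Q_n),\qquad R=\frac LD .
\]
In particular, answer lengths may vary with the query. A scheme is \emph{capacity-achieving} if $R=C$.

A scheme is \emph{linear} if each query is an $\F$-subspace of linear forms in $W$, and the answer lists the values of a fixed basis of that subspace. Then $D=\sum_n\E\dim Q_n$. Sending a particular basis or other data along with the subspace would not help, since deleting that data preserves correctness and privacy.

\section{Main Results}\label{sec:main}

The first theorem gives all lengths at which linear schemes achieve capacity.

\begin{theorem}\label{thm:exact}
Let $N,K\ge2$.
\begin{enumerate}[(i)]
\item If $q\ge3$, or if $N,K\ge3$, a capacity-achieving linear scheme exists if and only if $N^{K-1}$ divides $L$.
\item If $q=2$ and $\min\{N,K\}=2$, one exists if and only if $L=(N-1)s+Nt$ for some integers $s,t\ge0$.
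\end{enumerate}
\end{theorem}

\begin{remark}
With two servers, one segment suffices for binary coefficients, while ternary coefficients require $2^{K-1}$. The reason is that decoding at capacity forces a quadratic matrix polynomial to vanish on $GF(q)$. For $q\ge3$ the polynomial must be zero. For $q=2$ it can be a multiple of $t^2-t$, and the binary scheme of~\cite{MM} uses this freedom.
\end{remark}

The next theorem also covers schemes that do not achieve capacity.

\begin{theorem}\label{thm:short}
There is a constant $\alpha=\alpha(N,q)$ such that every linear scheme satisfies
\begin{equation}\label{eq:short}
R\le 1-\frac1N+(2L)^{\alpha}\,q^{-(N-1)K}.
\end{equation}
If $N-1$ divides $L$, there is a linear scheme of rate $\big(1-\frac1N\big)\big(1-q^{-(N-1)K}\big)^{-1}$.
\end{theorem}

\begin{corollary}
Fix $N$ and $q$, and let $K\to\infty$. If $L=2^{o(K)}$ is a multiple of $N-1$, the best linear rate is
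\[
1-\frac1N+q^{-(N-1)K+o(K)}.
\]
Unless $N=q=2$, a linear scheme that obtains any fixed positive fraction of the gain $C-(1-\frac1N)$ needs $L=2^{\Omega(K)}$.
\end{corollary}

The last statement holds because that gain is $\Theta(N^{-K})$, and $q^{N-1}>N$ unless $N=q=2$. We next allow arbitrary answers.

\begin{theorem}\label{thm:nonlinear}
Consider a capacity-achieving scheme, linear or not. Let $\ell=L\log_p|\F|$ be the file size in $p$-ary digits.
\begin{enumerate}[(i)]
\item If $\theta$ is the fractional part of $\log_qN$, then $\ell\ge q^{\theta(1-\theta)K}/(\beta K)$ for a constant $\beta=\beta(N,q)$.
\item If $q>N$, then $\ell\ge\frac{q-N}{q-1}\,N^{K-2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Together with Theorem~\ref{thm:exact} for $\F=GF(q)$, part (ii) shows that the smallest file size is $\Theta(N^K)$ for fixed $q>N$. For two servers it is therefore one bit if $q=2$, and $\Theta(2^K)$ otherwise. Part (i) is exponential whenever $N$ is not a power of $q$. We leave open whether nonlinear schemes can be short when $N>2$ is a power of $q$.
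\end{remark}

Long files do not remove the difference in upload.

\begin{theorem}\label{thm:upload}
Let $q\ge3$. For every $L$, the query sets of a capacity-achieving linear scheme together contain at least $q^{\lfloor K^2/4\rfloor}$ distinct queries.
\end{theorem}

\begin{remark}
In~\cite{TSC}, upload is the sum of the logarithms of the sizes of the query sets, and $N(K-1)\log_2N$ bits suffice for PIR. Theorem~\ref{thm:upload} gives at least $\lfloor K^2/4\rfloor\log_2q-\log_2N$ bits for linear PFR. We do not claim that this bound is tight.
\end{remark}

\section{PFR Schemes (Achievability Proofs of Theorems~\ref{thm:exact} and~\ref{thm:short})}\label{sec:schemes}

Running schemes independently on disjoint segments adds their lengths and downloads. It therefore suffices to treat $L=N^{K-1}$ and $L=N-1$.

We begin with $L=N^{K-1}$. The construction combines signed sums as in~\cite{SJpc}, the asymmetric recursion of~\cite{SJlen}, and random invertible precoding as in~\cite{SJcol}. Similar signed sums occur in cache-aided function retrieval~\cite{Wan}. Writing them without reference to a basis lets us work with $K$ functions instead of $M$.

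For a linear map $\varphi:\Lambda^{k-1}(\F^K)\to\F^L$, let $Q(\varphi)$ be the span of the forms
\begin{equation}\label{eq:block}
\sum_{j=1}^k(-1)^{j-1}\,u_jW\varphi(u_1\wedge\dots\wedge\widehat{u_j}\wedge\dots\wedge u_k),\qquad u_1,\dots,u_k\in\F^K,
\end{equation}
where the hat marks an omitted factor. This expression is multilinear and alternating in the $u_j$. Hence, for any basis of $\F^K$, the space $Q(\varphi)$ is spanned by the $\binom Kk$ forms given by the $k$-subsets of that basis.

\textbf{Step 1:} Consider the words $\omega=(n_1,\dots,n_k)$ over $[1:N]$ with $1\le k\le K$, $n_1=1$, and consecutive letters distinct. There are $(N-1)^{k-1}$ words of length $k$. Write $\omega^-$ for $\omega$ without its last letter. The number of pairs $(\omega,S)$ with $S\subseteq[1:K-1]$ and $|S|=|\omega|-1$ is
\[
\sum_{k=1}^K(N-1)^{k-1}\binom{K-1}{k-1}=N^{K-1}.
\]
The user privately draws a uniformly random basis $(e_{\omega,S})$ of $\F^L$, indexed by these pairs.

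\textbf{Step 2:} The user picks a basis $b_1,\dots,b_K$ of $\F^K$ with $b_K=v$. Let $b_S$ be the wedge product of the $b_i$, $i\in S$, in increasing order. For $S\subseteq[1:K]$ with $|S|=|\omega|-1$, define
\[
\varphi_\omega(b_S)=\begin{cases}e_{\omega,S},&K\notin S,\\ e_{\omega^-,\,S\setminus\{K\}},&K\in S.\end{cases}
\]

\textbf{Step 3:} The query $Q_n$ is the sum of the spaces $Q(\varphi_\omega)$ over all words $\omega$ ending in $n$.

\subsection{Proof of correctness}

Let $A_{\omega,I}$ be the value of~\eqref{eq:block} for $\varphi_\omega$ and $(b_i)_{i\in I}$. The user can compute all these values. For $|\omega|=k$ and $S\subseteq[1:K-1]$ of size $k-1$, separating the last term of~\eqref{eq:block} gives
\[
A_{\omega,S\cup\{K\}}=A_{\omega^-,S}+(-1)^{k-1}vWe_{\omega,S},
\]
where the first term on the right is absent if $k=1$. The user thus recovers $vW$ on a basis of $\F^L$. The download is at most
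\[
\sum_{k=1}^K(N-1)^{k-1}\binom Kk=\frac{N^K-1}{N-1}=\frac LC .
\]

\subsection{Proof of privacy}

If $\omega$ ends in $n$, then $\omega^-$ does not, and distinct such words have distinct $\omega^-$. So no basis vector of $\F^L$ is used twice in defining the maps for server $n$. Together these maps form a uniformly random injective linear map
\[
\bigoplus_{\omega\text{ ending in }n}\Lambda^{|\omega|-1}(\F^K)\longrightarrow\F^L .
\]
Its distribution does not depend on $b_1,\dots,b_K$, and $Q_n$ is a fixed function of it.

\subsection{Two schemes with $N-1$ segments}

The first follows the classical schemes of~\cite{Chor,Shah}. Draw a linear form $c$ in $W$ with independent uniform coefficients in $GF(q)$. Ask server $n<N$ for $c+vW[n]$, and server $N$ for $c$. Subtraction recovers $vW$. Each requested form is uniform, so the scheme is private. A zero form needs no answer, so $D=N(1-q^{-(N-1)K})$. This is the rate claimed in Theorem~\ref{thm:short}. For $N=q=2$ it equals $C$, and the scheme is a one-segment version of that of~\cite{MM}.

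The second scheme is for $q=K=2$. Choose $g\in\V\setminus\{0,v\}$. Independently draw a uniform basis $e_1,\dots,e_{N-1}$ of $\F^{N-1}$, a uniform permutation $\pi$ of $[1:N]$, and a bit $b$ with $\Pr(b=0)=1/N$. Put $e_N=0$ and ask server $n$ for
\[
b\,gWe_1+vWe_{\pi(n)}.
\]
Again subtraction recovers $vW$. The requested form is zero with probability $1/N^2$. For each of the three nonzero $u\in\V$, with probability $(N-1)/N^2$ it is $uWe$ for a uniform nonzero $e$. Otherwise its coefficient matrix is uniform among matrices of rank two. This distribution does not depend on $v$, and $D=N-1/N=L/C$.

\section{Structure of Optimal Schemes (Converse Proof of Theorem~\ref{thm:exact})}\label{sec:exact}

\subsection{Equality conditions}

This subsection applies to all schemes. For a subspace $Y\subseteq\X$, the \emph{$Y$-cell} of $W$ is the set of databases $W'$ with $uW'=uW$ for all $u\in Y^\perp$. For a query and a database $W$, define
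\begin{align*}
a(Y)&=-\log\big(\text{fraction of the $Y$-cell of $W$ giving the same answer as $W$}\big),\\
d(Y)&=L-(N-1)a(Y).
\end{align*}
A subscript $n$ refers to the query $Q_n$. Put $\bar a(Y)=\frac1N\sum_n\E a_n(Y)$. By privacy, this does not depend on the demand. The following lemma adapts the converse of~\cite{SJpir} and properties P1--P3 of~\cite{TSC}.

\begin{lemma}\label{lem:tight}
Every scheme has $R\le C$. If $R=C$, the following hold for every tuple for $v$ and every $W$.
\begin{enumerate}[(i)]
\item If $Y\subseteq v^\perp$, the answers determine one another on each $Y$-cell. In particular, $a_n(Y)$ does not depend on $n$.
\item If $Y\not\subseteq v^\perp$, the answers are independent on each $Y$-cell, and
\begin{equation}\label{eq:tight}
\sum_na_n(Y)=L+a(Y\cap v^\perp),\qquad \sum_nd_n(Y)=d(Y\cap v^\perp).
\end{equation}
\end{enumerate}
Moreover, if $R=C$, then $L-(N-1)\bar a(Y)=LN^{-\dim Y}$.
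\end{lemma}

\begin{proof}
Let $Y\not\subseteq v^\perp$ and $Y'=Y\cap v^\perp$. On a $Y$-cell, $vW$ is uniform, and fixing its value leaves a $Y'$-cell. Write $A$ and $Q$ for all answers and queries. Correctness gives
\begin{equation}\label{eq:chain}
N\bar a(Y)\ge H(A\mid Q,Y\text{-cell})=L+H(A\mid Q,Y'\text{-cell})\ge L+\bar a(Y').
\end{equation}
Iterating along a maximal chain of subspaces yields $D=N\bar a(\X)\ge L/C$.

Every pair $Y'\subset Y$ above belongs to a maximal chain. So if $R=C$, both inequalities in~\eqref{eq:chain} are always equalities, which gives the formula for $\bar a$. Equality in the second gives (i), and equality in the first gives independence. Within the $Y$-cell, the probability of the observed answers is thus $|\F|^{-\sum_na_n(Y)}$. It is also $|\F|^{-L}$ times their probability within the $Y'$-cell, which is $|\F|^{-a(Y')}$ by (i). This proves~\eqref{eq:tight}.
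\end{proof}

\subsection{A quadratic identity}

Now consider a linear scheme. Identify the form $\sum_{k,t}c_{kt}W_k[t]$ with the $GF(q)$-linear map $c:x\mapsto(\sum_kx_kc_{kt})_t$ from $\X$ to row vectors in $\F^L$. Under this identification, the linear combinations of the entries of $vW$ are exactly the maps vanishing on $v^\perp$.

For a query $Q$, let $G(x)$ be the matrix whose rows are the $c(x)$, as $c$ runs over the basis of $Q$. Then $a(Y)$ does not depend on $W$, and
\begin{equation}\label{eq:rank}
a(Y)=\dim Q|_Y=\dim\sum_{y\in Y}\im G(y).
\end{equation}
Write $r(x)=\rank G(x)=a(\spn x)$.

Assume $R=C$ and fix a tuple for $v$. Correctness implies that the desired forms lie in $\sum_nQ_n$. Hence there are decoding matrices $T_n$ with
\[
\sum_nT_nG_n(x)=v(x)I\qquad(x\in\X).
\]
If $v(x)=1$, the map $s\mapsto(G_n(x)s)_n$ from $\F^L$ to $\bigoplus_n\im G_n(x)$ has the left inverse $(u_n)\mapsto\sum_nT_nu_n$. Both spaces have dimension $L$ by~\eqref{eq:tight}, so this is also a right inverse. Therefore
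\begin{equation}\label{eq:idem}
G_m(x)T_nG_n(x)=\begin{cases}G_n(x),&m=n,\\0,&m\ne n,\end{cases}\qquad\text{whenever }v(x)=1 .
\end{equation}

Call a matrix-valued linear map $G$ on a $GF(q)$-space \emph{admissible} if, for every nonzero linear form $v$, there is a matrix $T$ with
\begin{equation}\label{eq:adm}
G(x)TG(x)=G(x)\qquad\text{whenever }v(x)=1 .
\end{equation}
Every query occurs in a tuple for every demand, so every query is admissible. We define $a$ and $r$ for any admissible map by the last expression in~\eqref{eq:rank}.

Given $v$ and $T$, put $F(x)=G(x)T$. If $v(x)=1$, then $F(x)$ is idempotent with image $\im G(x)$. For $h\in v^\perp$, subtracting~\eqref{eq:adm} at $x$ from~\eqref{eq:adm} at $x+h$ gives
\begin{equation}\label{eq:diff}
G(x)TG(h)+G(h)TG(x)+G(h)TG(h)=G(h).
\end{equation}
In particular, $F(x)$ preserves $\im G(h)$.

We will use the fact that \emph{idempotents with nilpotent difference have equal rank}. Indeed, if $\rank F>\rank F'$, a nonzero vector in $\im F\cap\ker F'$ is fixed by $F-F'$.

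\begin{lemma}\label{lem:quot}
Let $G$ be admissible and let $Y_0$ be a subspace. Let $\pi$ be the quotient map by $\sum_{y\in Y_0}\im G(y)$. Then $G'=\pi G$ is admissible on $\X/Y_0$, and $a'(Y/Y_0)=a(Y)-a(Y_0)$ for $Y\supseteq Y_0$.
\end{lemma}

\begin{proof}
Let $v$ vanish on $Y_0$, and let $T$ satisfy~\eqref{eq:adm}. Choose a right inverse $\pi^+$ of $\pi$. For $v(x)=1$, the map $F(x)$ preserves $\ker\pi$, so $\pi F(x)\pi^+\pi=\pi F(x)$. Hence $T\pi^+$ satisfies~\eqref{eq:adm} for $G'$. The rank formula is immediate.
\end{proof}

\begin{lemma}\label{lem:large}
If $q\ge3$ and $G$ is admissible, then $r(x)$ is the same for all $x\ne0$.
\end{lemma}

\begin{proof}
Let $v(x)=1$ and $v(h)=0$. The polynomial $G(x+th)TG(x+th)-G(x+th)$ has degree at most two in $t$ and vanishes on $GF(q)$. Hence
\begin{equation}\label{eq:sq}
G(h)TG(h)=0 .
\end{equation}
So $F(x+h)-F(x)=F(h)$ has square zero, and $r(x+h)=r(x)$. Any two independent vectors can be written as $x$ and $x+h$ for a suitable $v$. Proportional nonzero vectors plainly give equal ranks.
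\end{proof}

\subsection{Binary coefficients}

For $q=2$ the rank need not be constant, but a weaker invariant survives. A \emph{plane} is a two-dimensional subspace.

\begin{lemma}\label{lem:binary}
If $q=2$ and $G$ is admissible, then $\kappa(Y)=2a(Y)-\sum_{x\in Y}r(x)$ is the same for all planes $Y$.
\end{lemma}

\begin{proof}
It suffices to compare planes that share a line, say $\spn{y,x}$ and $\spn{y,x+h}$ with $x,y,h$ independent. Choose $v$ with $v(x)=1$ and $v(y)=v(h)=0$, and take $T$ as in~\eqref{eq:adm}. Put $h'=h+y$ and $E=\im G(y)$. The space $E$ is invariant under $F(z)$ for $v(z)=1$, and hence for all $z$ by linearity.

For $v(z)=1$, let $f(z)$ be the rank of $F(z)$ on $E$. Since $F(z)E=E\cap\im G(z)$, we have $a(\spn{y,z})=r(y)+r(z)-f(z)$. Adding this identity for $z$ and $z+y$ gives $\kappa(\spn{y,z})=r(y)-f(z)-f(z+y)$. We must therefore prove
\begin{equation}\label{eq:four}
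f(x)+f(x+y)=f(x+h)+f(x+h').
\end{equation}

We first show that $F(h)F(h')$ is nilpotent on $E$. For $u,u'\in v^\perp$, summing~\eqref{eq:adm} over $x$, $x+u$, $x+u'$, $x+u+u'$ gives
\[
G(u)TG(u')=G(u')TG(u).
\]
Put $P(u)=TG(u)$. Then, for arguments in $v^\perp$, the $F(u)$ commute, the $P(u)$ commute, and $F(u)G(u')=G(u')P(u)$. As $\F$ is finite, there is $k\ge1$ for which
\[
\Phi=(F(h)F(h'))^k\quad\text{and}\quad\Psi=(P(h)P(h'))^k
\]
are both idempotent. They satisfy $\Phi G(u)=G(u)\Psi$ for $u\in v^\perp$.

Let $u\in\{h,h'\}$. Then $G(u)$ maps $\im\Psi$ into $\im\Phi$. This map is injective because $\Psi$ has $G(u)$ as a right factor. It is onto because $\Phi=G(u)B$ for some $B$, so that $\Phi=\Phi G(u)B=G(u)\Psi B$. Now use admissibility for a linear form equal to $1$ at both $h$ and $h'$, and call the resulting matrix $T'$. For $s\in\im\Psi$,
\[
G(u)\Psi T'G(u)s=\Phi G(u)T'G(u)s=G(u)s .
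\]
By injectivity, $\Psi T'G(u)s=s$. The two bijections $G(h),G(h'):\im\Psi\to\im\Phi$ thus have the same inverse, so they are equal. Hence $\Phi G(y)=G(y)\Psi=0$, which is the claimed nilpotency.

By~\eqref{eq:diff}, $F(x)F(h)+F(h)F(x)=F(h)+F(h)^2$. The right side commutes with $F(h)$. In characteristic two, this says that $F(x)$ commutes with $F(h)^2$. Take the Fitting decomposition $E=E_0\oplus E_1$, with $F(h)^2$ nilpotent on $E_0$ and invertible on $E_1$. Both parts are invariant under $F(x)$, $F(y)$ and $F(h)$.

On $E_0$, the map $F(h)$ is nilpotent. So the ranks at $x$ and $x+h$ agree there, as do those at $x+y$ and $x+h'$. On $E_1$, the map $F(h')$ is nilpotent. So the ranks at $x$ and $x+h'$ agree there, as do those at $x+y$ and $x+h$. Adding the two parts proves~\eqref{eq:four}.
\end{proof}

\subsection{Proof of the converse}

In case (i) of Theorem~\ref{thm:exact}, we claim that for each query, $a(Y)$ depends only on $\dim Y$. It is enough to compare two subspaces of dimension $j\in[1:K-1]$ that meet in dimension $j-1$, since such steps connect all subspaces of dimension $j$.

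For $q\ge3$, apply Lemma~\ref{lem:quot} with $Y_0$ their intersection, and then Lemma~\ref{lem:large}.

Let $q=2$ and $N,K\ge3$. Fix $Y_0$ of codimension at least three, and pass to the quotients of Lemma~\ref{lem:quot}. Take a demand $v$ vanishing on $Y_0$ and a tuple for $v$ containing the given query. The quotient ranks satisfy~\eqref{eq:tight} with $L$ replaced by $L'=d(Y_0)$. Since $v^\perp/Y_0$ contains a plane, Lemmas~\ref{lem:tight}(i) and~\ref{lem:binary} show that all $N$ quotients have the same $\kappa$. For nonzero $y\in v^\perp/Y_0$ and $v(x)=1$, evaluate $\kappa$ on $\spn{x,y}$ and sum over the servers:
\[
N\kappa=2\big(L'+r'(y)\big)-2L'-Nr'(y)=(2-N)\,r'(y).
\]
As $N\ne2$, the rank $r'$ is constant on the nonzero vectors of $v^\perp/Y_0$. Any two vectors of $\X/Y_0$ lie in a common hyperplane, so $r'$ is constant on all nonzero vectors. By Lemma~\ref{lem:binary}, $a'$ is then constant on planes as well. If $j\le K-2$, take $Y_0$ to be the intersection of the two subspaces being compared. If $j=K-1$, take $Y_0$ of dimension $K-3$ inside that intersection. This proves the claim.

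Now fix a tuple for some $v$. For $1\le j\le K-1$, some $j$-dimensional subspaces lie in $v^\perp$ and some do not. The former show that all $N$ queries have the same rank $a^{(j)}$ in dimension $j$. The latter give $Na^{(j)}=L+a^{(j-1)}$, where $a^{(0)}=0$. Hence $a^{(j)}-a^{(j-1)}=L/N^j$. Ranks are integers, so $N^{K-1}$ divides $L$.

In case (ii), take a nonzero $y\in v^\perp$. Since $\bar a(\spn y)=L/N$, some tuple for $v$ has common rank $r=r(y)\ge L/N$. For a plane $Y$ with $Y\cap v^\perp=\spn y$, equation~\eqref{eq:tight} gives $Nr\le\sum_na_n(Y)=L+r$. So $s=Nr-L$ and $t=L-(N-1)r$ are nonnegative, and $L=(N-1)s+Nt$. \hfill$\square$

\section{Linear Schemes with Short Files (Converse Proof of Theorem~\ref{thm:short})}\label{sec:short}

Here the scheme is linear but need not achieve capacity. By~\eqref{eq:rank}, $d(Y)$ is an integer, is at most $L$, and does not increase as $Y$ grows. For a tuple put $\sigma=\sum_nd_n(\X)$. Then $D=(NL-\E\sigma)/(N-1)$, so
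\begin{equation}\label{eq:gain}
R-\Big(1-\frac1N\Big)=\frac{R\,\E\sigma}{NL}.
\end{equation}
We show that tuples with $\sigma>0$ are either very rare or outweighed by tuples with $\sigma<0$.

\subsection{A rank inequality}

\begin{lemma}\label{lem:key}
Consider a tuple for $v$ with $\sigma\ge0$. Then $d_n(v^\perp)\ge\sigma$ for every $n$. Moreover, let $Y\subseteq v^\perp$, and let $x_1,\dots,x_N\in\X$ be affinely dependent with $v(x_n)=1$. Then
\[
\sum_nd_n(Y+\spn{x_n})\le(N-1)\min_nd_n(Y).
\]
\end{lemma}

\begin{proof}
Let $I=\sum_nQ_n|_{v^\perp}$, $t=\dim I$ and $t_Y=\dim I|_Y$. The space $\sum_nQ_n$ contains all forms vanishing on $v^\perp$, so it has dimension $L+t$. The relations $\sum_nc_n=0$ with $c_n\in Q_n$ therefore form a space of dimension
\[
e=\sum_n\dim Q_n-L-t\ge0 .
\]
This gives $(N-1)t\le L-\sigma$. Since $a_n(v^\perp)\le t$, the first assertion follows.

Let $B_n$ consist of the forms in $Q_n$ that vanish on $Y+\spn{x_n}$. Restriction to $v^\perp$ embeds $B_n$ in $\{c\in I:c|_Y=0\}$, which has dimension $t-t_Y$. The $N$ images thus intersect in dimension at least $\sum_n\dim B_n-(N-1)(t-t_Y)$.

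Choose $\gamma_n\in GF(q)$, not all zero, with $\sum_n\gamma_n=0$ and $\sum_n\gamma_nx_n=0$. If $c$ lies in the intersection, its preimage in $B_n$ is $c_n(x)=c(x-v(x)x_n)$. Hence $\sum_n\gamma_nc_n=0$. The map $c\mapsto(\gamma_nc_n)_n$ embeds the intersection in the space of relations, so
\[
\sum_n\big(\dim Q_n-a_n(Y+\spn{x_n})\big)-(N-1)(t-t_Y)\le e .
\]
Rearranging and using $t\le L/(N-1)$, we get
\[
\sum_na_n(Y+\spn{x_n})\ge L-(N-2)t+(N-1)t_Y\ge\frac L{N-1}+(N-1)\max_na_n(Y).
\]
This is the second assertion.
\end{proof}

\subsection{Averages over random subspaces}

For a query and a subspace $U\subseteq\V$, define
\[
\delta_j(U)=\E\,d(\spn{y_1,\dots,y_j}),
\]
where the $y_i$ are independent and uniform in $U^\perp$. This is nonincreasing in $j$ and at least $d(U^\perp)$.

Let $U'$ be a hyperplane of $U$ and $v\in U\setminus U'$. Define $\delta'_j(U')=\E\,d(\spn{y_1,\dots,y_j,x})$, with the $y_i$ as above and $x$ independent and uniform in $\{x\in U'^\perp:v(x)=1\}$. Then
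\[
\delta_{j+1}(U')=q^{-j-1}\delta_{j+1}(U)+(1-q^{-j-1})\,\delta'_j(U').
\]
To see this, condition on the values of $v$ at $j+1$ uniform vectors of $U'^\perp$. If they are not all zero, an invertible linear recombination of the vectors turns them into $(0,\dots,0,1)$ without changing the span. Adding one vector lowers $d$ by at most $(N-1)L$, so
\begin{equation}\label{eq:avg}
\delta_{j+1}(U')\le\delta_j(U),\qquad \delta'_j(U')\ge\delta_{j+1}(U')-NLq^{-j}.
\end{equation}

For $0\le i\le N-1$, put $\eta_i=\frac12(3N^2)^{-i}$, and let $\eta=\eta_{N-1}$. Let $\tau$ be the least positive integer with $NL(1-1/N)^\tau\le\eta$. Put $J_i=(N-i)(\tau+1)$ and $J=J_0$. Then $J=O(\log 2L)$, with a constant depending only on $N$.

\begin{lemma}\label{lem:exc}
There is $\alpha_1=\alpha_1(N,q)$ such that each query $Q$ has a set $\mathcal E(Q)\subseteq\V$ of at most $(2L)^{\alpha_1}$ vectors with the following property. If $v\notin\mathcal E(Q)$, $v\in U$ and $\dim U\le N-1$, then $U$ has a hyperplane $U'\not\ni v$ such that
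\[
|\delta_j(U)-\delta_j(U')|\le\eta\qquad(1\le j\le J).
\]
\end{lemma}

\begin{proof}
Expand the function $d(\spn{y_1,\dots,y_j})$ on $\X^j$ in additive characters, with coefficients $\hat d_j(\xi)$ indexed by $\xi\in\V^j$. Then $\delta_j(U)=\sum_{\xi\in U^j}\hat d_j(\xi)$. Call $\xi$ large if $|\hat d_j(\xi)|>\eta q^{-NJ}$. The function is bounded in absolute value by $NJL$. By Parseval's identity, for each $j\le J$ there are at most $(NJLq^{NJ}/\eta)^2$ large $\xi$.

Let $S\subseteq\V$ be the set of all components of all large $\xi$. Let $\mathcal E(Q)$ be the union of the spans of at most $N-1$ members of $S$. Its size is at most $(q|S|+1)^{N-1}\le(2L)^{\alpha_1}$ for a suitable $\alpha_1$.

If $v\notin\mathcal E(Q)$, then $v\notin\spn{U\cap S}$. Choose a hyperplane $U'$ of $U$ containing $U\cap S$ but not $v$. No member of $U^j\setminus U'^j$ is large, and there are at most $q^{NJ}$ of them.
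\end{proof}

Let $\mathcal C_{N-1}$ be the set of all queries. For $0\le i\le N-2$, let $\mathcal C_i$ be the set of queries for which $d(\X)<0$, or $\delta_{J_i}(U)>\eta_i$ for some $U$ with $\dim U\le i$.

\begin{lemma}\label{lem:step}
Let $0\le i\le N-2$, and consider a tuple for $v$ with $\sigma\ge0$. Suppose that for every $n$, either $Q_n\notin\mathcal C_{i+1}$ or $v\notin\mathcal E(Q_n)$. Then $\sigma=0$, and no $Q_n$ belongs to $\mathcal C_i$.
\end{lemma}

\begin{proof}
Fix $U\ni v$ with $\dim U\le i+1$. For each $n$ there is a hyperplane $U_n\not\ni v$ of $U$ with
\begin{equation}\label{eq:Un}
\delta_{n,j}(U_n)\ge\delta_{n,j}(U)-\eta_{i+1}\qquad(J_{i+1}\le j\le J).
\end{equation}
If $v\notin\mathcal E(Q_n)$, this is Lemma~\ref{lem:exc}. If $Q_n\notin\mathcal C_{i+1}$, any such hyperplane works, because $\delta_{n,j}(U_n)\ge d_n(\X)\ge0$ and $\delta_{n,j}(U)\le\eta_{i+1}$.

Fix a complement of $U^\perp$ in $\X$. Let $\bar x_n$ be its unique vector that lies in $U_n^\perp$ and has $v(\bar x_n)=1$. These $N$ points lie in an affine space of dimension at most $N-2$, so they are affinely dependent. Draw $z,y_1,\dots,y_j$ independently and uniformly from $U^\perp$. Apply Lemma~\ref{lem:key} with $x_n=\bar x_n+z$ and $Y=\spn{y_1,\dots,y_j}$. Writing $s_j=\sum_n\delta_{n,j}(U)$ and averaging gives
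\[
\sum_n\delta'_{n,j}(U_n)\le\Big(1-\frac1N\Big)s_j .
\]
For $j\ge\tau$ we have $NLq^{-j}\le\eta$. So~\eqref{eq:avg} and~\eqref{eq:Un} yield
\[
s_{j+1}\le\Big(1-\frac1N\Big)s_j+2N\eta_{i+1}\qquad(J_{i+1}\le j<J).
\]
Start from $s_{J_{i+1}}\le NL$ and iterate $\tau$ times. Then $s_{J_i-1}\le\eta+2N^2\eta_{i+1}\le\eta_i$. Each summand of $s_{J_i-1}$ is at least $d_n(v^\perp)\ge\sigma\ge0$. Hence
\begin{equation}\label{eq:small}
0\le\sigma\le d_n(v^\perp)\le\delta_{n,J_i-1}(U)\le\eta_i<1 .
\end{equation}

By integrality, $\sigma=d_n(v^\perp)=0$. The numbers $d_n(\X)$ are then nonpositive with sum zero, so they all vanish. Finally, let $\dim U_0\le i$ and apply~\eqref{eq:small} to $U=U_0+\spn v$. By~\eqref{eq:avg}, or by monotonicity if $v\in U_0$, we get $\delta_{n,J_i}(U_0)\le\delta_{n,J_i-1}(U)\le\eta_i$. Thus $Q_n\notin\mathcal C_i$.
\end{proof}

\subsection{Proof of the rate bound}

Draw $v$ uniformly among the nonzero demands. By privacy, each $Q_n$ is independent of $v$. So, given $Q_n$, the event $v\in\mathcal E(Q_n)$ has probability at most $\varepsilon=(2L)^{\alpha_1}/(q^K-1)$. Put
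\[
\lambda=\Pr(\sigma<0),\qquad \pi_i=\sum_n\Pr(Q_n\in\mathcal C_i).
\]
Then $\pi_{N-1}=N$, and Lemma~\ref{lem:step} gives
\[
\Pr(\sigma>0)\le\varepsilon\pi_1,\qquad \pi_i\le N(\lambda+\varepsilon\pi_{i+1})\quad(1\le i\le N-2).
\]
Also, $\sigma$ is an integer and is at most $L$ by Lemma~\ref{lem:key}. If $2NL\varepsilon\le1$, then $\pi_1\le2N\lambda+N(N\varepsilon)^{N-2}$, and
\[
\E\sigma\le L\varepsilon\pi_1-\lambda\le L(N\varepsilon)^{N-1}.
\]
Otherwise $\E\sigma\le L\le L(2NL\varepsilon)^{N-1}$. In both cases, \eqref{eq:gain} and $R\le1$ give $R-(1-\frac1N)\le(2NL\varepsilon)^{N-1}$. This implies~\eqref{eq:short}. \hfill$\square$

\section{Nonlinear Schemes (Proof of Theorem~\ref{thm:nonlinear})}\label{sec:nonlinear}

Consider any capacity-achieving scheme. In this section logarithms are to base $p$, so $\ell$ replaces $L$ in Lemma~\ref{lem:tight} and in the definition of $d$. Expectations are over $W$, a uniformly chosen server, and its query.

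\subsection{Integrality and orthogonality}

The values $a(Y)$ are still integers. We use induction on $\dim Y$, starting from $a(0)=0$. Take a tuple containing the given query for a demand with $Y\not\subseteq v^\perp$. Let $k_n$ be the number of databases in the $Y$-cell that give the same $n$-th answer as $W$. The cell size is a power of $p$, and $\sum_na_n(Y)$ is an integer by~\eqref{eq:tight}. So $\prod_nk_n$ is a power of $p$, and hence so is each $k_n$.

Define $\rho_Y=N^{\dim Y}d(Y)/\ell$. Call a family $(f_Y)$ of real functions of the server, query and database \emph{consistent} if, in every tuple for every $v$:
\begin{enumerate}[(i)]
\item for $Y\subseteq v^\perp$, the value $f_Y$ is the same at all servers;
\item for $Y\not\subseteq v^\perp$, the average of $f_Y$ over the servers is $f_{Y\cap v^\perp}$.
\end{enumerate}
Let $m_j(f)$ be the average of $\E f_Y^2$ over all $Y$ of dimension $j$. By Lemma~\ref{lem:tight}, $\rho$ is consistent and $\E d(Y)=\ell N^{-\dim Y}$. Integers satisfy $d^2\ge d$, so
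\begin{equation}\label{eq:mlow}
m_j(\rho)\ge N^j/\ell .
\end{equation}

We bound $m_j$ from above using a subspace analogue of the Hoeffding decomposition; see~\cite{ES} for the classical form. Let $\gb ji$ be the number of $i$-dimensional subspaces of $GF(q)^j$. The product formula for these numbers gives
\begin{equation}\label{eq:gauss}
\gb ji\le q^{ij},\qquad \gb ji\le q^{-i(k-j)}\gb ki\quad(j\le k).
\end{equation}

\begin{lemma}\label{lem:orth}
For a consistent family $f$, there are $w_0,\dots,w_K\ge0$ with $m_j(f)=\sum_{i\le j}\gb ji w_i$ for all $j$.
\end{lemma}

\begin{proof}
Define $\psi_Z$ recursively by $f_Y=\sum_{Z\subseteq Y}\psi_Z$. In a tuple for $v$, the value $\psi_Z$ is the same at all servers if $Z\subseteq v^\perp$. Otherwise its average over the servers is zero, by (ii) and induction on $\dim Z$.

If $Z\not\subseteq Z'$, choose $v$ vanishing on $Z'$ but not on $Z$. Computing under this demand, as privacy allows, gives $\E\psi_Z\psi_{Z'}=0$. So the $\psi_Z$ are pairwise orthogonal. Take $w_i$ to be the average of $\E\psi_Z^2$ over $\dim Z=i$.
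\end{proof}

\subsection{Proof of part (i)}

Let $\dim Y=j<K$. Choose $v$ vanishing on $Y$ and $x\notin v^\perp$. In a tuple for $v$, put $z_n=a_n(Y+\spn x)-a_n(Y)$. By~\eqref{eq:tight},
\begin{equation}\label{eq:z}
d(Y)=\sum_nz_n .
\end{equation}
Here $p^{-z_n}$ is the probability of the observed answer in the larger cell, divided by its probability in the smaller cell. Averaging over the smaller cell gives $\E p^{-z_n}\le1$. By Jensen's inequality, $\E2^{-z_n}\le1$.

Every integer $z$ satisfies $|z|\le3z+4(2^{-z}-1)$. Thus $\E|z_n|\le3\E z_n$, and $\E|d(Y)|\le3\ell N^{-j}$. Since $0\le a(Y)\le K\ell$, we have $|d(Y)|\le NK\ell$. Therefore
\begin{equation}\label{eq:mup}
m_j(\rho)\le3NK\cdot N^j\qquad(j<K).
\end{equation}

Write $\log_qN=\mu+\theta$ with $\mu$ an integer, and split the sum in Lemma~\ref{lem:orth} at $i=\mu$. For $i\le\mu$, use $w_i\le m_i(\rho)$ and the first bound in~\eqref{eq:gauss}. By the second bound, the terms with $i>\mu$ total at most $q^{-(\mu+1)(K-1-j)}m_{K-1}(\rho)$. With~\eqref{eq:mlow} and~\eqref{eq:mup}, this gives
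\[
\frac1\ell\le\frac{m_j(\rho)}{N^j}\le\beta_1K\Big(q^{-\theta j}+q^{-(1-\theta)(K-1-j)}\Big)
\]
for a constant $\beta_1=\beta_1(N,q)$. Take $j=\lfloor(1-\theta)(K-1)\rfloor$. \hfill$\square$

\subsection{Proof of part (ii)}

Let $q>N$. We first show that $a(Y)$ does not depend on $W$. Let $f_Y$ be $\rho_Y$ minus its average over $W$, with the query fixed. This family is consistent and vanishes at $Y=0$. So Lemma~\ref{lem:orth} and~\eqref{eq:gauss} give $m_{K-1}(f)\le m_K(f)/q$.

On the other hand, for a fixed query, $f_\X$ is a function of the answer with mean zero. In a tuple the answers are independent, and $f_{v^\perp}$ is the average of the $N$ values of $f_\X$. Hence $m_{K-1}(f)=m_K(f)/N$. It follows that $m_K(f)=0$, and then $f=0$ by Lemma~\ref{lem:orth}.

Thus, for each query, $a(Y)$ equals the conditional entropy of the answer given the $Y$-cell. In particular it is nondecreasing in $Y$, and~\eqref{eq:z} shows that $d(Y)\ge0$ for $Y\ne\X$. For a hyperplane $Y\ne v^\perp$, equation~\eqref{eq:tight} now gives $\sum_nd_n(Y)^2\le d(Y\cap v^\perp)^2$. Averaging over all such $Y$ and $v$ yields
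\[
m_{K-1}(\rho)\le N\,m_{K-2}(\rho).
\]
For $\rho$ we have $w_0=1$, so Lemma~\ref{lem:orth} and~\eqref{eq:gauss} also give
\[
m_{K-1}(\rho)-1\ge q\,\big(m_{K-2}(\rho)-1\big).
\]
Hence $m_{K-2}(\rho)\le(q-1)/(q-N)$, and~\eqref{eq:mlow} completes the proof. \hfill$\square$

\section{Number of Queries (Proof of Theorem~\ref{thm:upload})}\label{sec:upload}

We return to the notation of Section~\ref{sec:exact}. For a query $Q$ and a nonzero row vector $w\in\F^L$, define
\[
Z_Q(w)=\{0\}\cup\{x\in\X: w\text{ lies in the row space of }G(x)\}.
\]
This set is closed under scaling. In a tuple for $v$, the row space of $G_n(y)$ does not depend on $n$ when $y\in v^\perp$, by Lemma~\ref{lem:tight}(i). Put $P_n(x)=T_nG_n(x)$.

We first find $Q$ and $w$ with $Z_Q(w)=\X$. Suppose $Z_Q(w)$ contains a proper subspace $Y$, initially $Y=0$. Choose $x\notin Y$, a demand $v$ vanishing on $Y$ with $v(x)=1$, and a tuple for $v$ containing $Q$. Since $\sum_nP_n(x)=I$, some $w'=wP_n(x)$ is nonzero. For nonzero $y\in Y$, write $w=\phi G_n(y)$. Then~\eqref{eq:diff} and~\eqref{eq:sq} give
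\[
w'=wP_n(x+y)\qquad\text{and}\qquad w'=\phi\,\big(I-G_n(x)T_n\big)G_n(y).
\]
So $Z_{Q_n}(w')\supseteq Y+\spn x$. Repeating this step reaches $\X$.

Now keep the resulting $w$ fixed. Suppose $Z_Q(w)$ is a subspace $Y\not\subseteq v^\perp$. Take a tuple for $v$ with $Q_n=Q$, and let $m\ne n$. We claim that $Z_{Q_m}(w)=Y\cap v^\perp$. The two sets agree inside $v^\perp$. If some $x'\in Z_{Q_m}(w)$ had $v(x')=1$, choose $x\in Y$ with $v(x)=1$. By~\eqref{eq:idem}, $wP_n(x)=w$ and $wP_n(x')=0$, so $wP_n(x-x')=w$. This is impossible, because $P_n(x-x')^2=0$ by~\eqref{eq:sq}.

Starting from $\X$ and intersecting with hyperplanes, we obtain every subspace of $\X$ as $Z_Q(w)$ for some query $Q$. There are at least $q^{\lfloor K^2/4\rfloor}$ subspaces of dimension $\lfloor K/2\rfloor$, and they require distinct queries. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{MM} M.~Mirmohseni and M.~A. Maddah-Ali, ``Private function retrieval,'' arXiv:1711.04677, 2017.

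\bibitem{SJpc} H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019; arXiv:1710.11098.

\bibitem{Chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, pp.~965--981, 1998.

\bibitem{SJpir} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.

\bibitem{Obead} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Capacity of private linear computation for coded databases,'' arXiv:1810.04230, 2018.

\bibitem{RK} N.~Raviv and D.~A. Karpuk, ``Private polynomial computation from Lagrange encoding,'' arXiv:1812.04142, 2018.

\bibitem{Gholami} A.~Gholami, K.~Wan, T.~Jahani-Nezhad, H.~Sun, M.~Ji, and G.~Caire, ``Fundamental limits of multi-message private computation,'' arXiv:2305.05332, 2023.

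\bibitem{SJlen} H.~Sun and S.~A. Jafar, ``Optimal download cost of private information retrieval for arbitrary message length,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~12, no.~12, 2017; arXiv:1610.03048.

\bibitem{ZX} Z.~Zhang and J.~Xu, ``Capacity-achieving PIR schemes with optimal sub-packetization,'' arXiv:1710.11370, 2017.

\bibitem{TSC} C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019; arXiv:1808.07536.

\bibitem{SJcol} H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' arXiv:1605.00635, 2016.

\bibitem{Wan} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~6, 2021.

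\bibitem{Shah} N.~B. Shah, K.~V. Rashmi, and K.~Ramchandran, ``One extra bit of download ensures perfectly private information retrieval,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.

\bibitem{ES} B.~Efron and C.~Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol.~9, no.~3, pp.~586--596, 1981.

\end{thebibliography}

\end{document}
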